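\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theo]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}_1}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Rw}{\mathcal{R}^{\mathrm{wn}}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sg}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
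\newcommand{\bu}{\mathbf{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title[Optimal rates and the stochastic modulus of continuity]{Optimal Rates For Statistical Inverse Problems In Banach Spaces: The Stochastic Modulus Of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of $f$ from noisy values of $Af$ at random points of unknown distribution, when $f$ lies in a ball of a Banach space that need not be related to the linear operator $A$. We determine the minimax risk up to constant factors, with no logarithmic loss and no assumption on the spectrum or the design. The result covers Lebesgue, Sobolev, Besov and Schatten norms with exponents in $(1,\infty)$, both for the prior set and for the error. The risk is given by a stochastic modulus of continuity: the largest size of a random element of the prior set whose image is sub-Gaussian at the noise level. It is attained by a convex regularization method. The same formula holds in the white noise model, with constants independent of the operator. Under worst-case sub-Gaussian noise it holds for all norms. Under white noise it can fail by an unbounded factor for $\ell^1$ balls and for the supremum norm, so geometric assumptions are needed on both spaces.
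\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}

In statistical inverse learning one observes i.i.d. pairs
\begin{equation}\label{eq:model}
Y_i=(Af)(X_i)+\eps_i,\qquad i=1,\dots,n.
\end{equation}
The operator $A$ is known and linear, the noise is centered, and the law $\nu$ of the design points is unknown. The task is to reconstruct $f$.

Blanchard and M\"ucke \cite{BM} found the minimax rate of this problem, including its dependence on the noise level and on the radius of the prior set. Their prior sets and error norms are defined by powers of the covariance operator $B_\nu$ of the design, so that operator, prior set and loss are diagonal in one basis. They leave the relation to usual notions of smoothness for future work, and remark that the rates are expected to correspond to those of the white noise model.

We ask what determines the optimal rate when there is no such alignment. We assume only that $f$ belongs to a ball $\Omega$ of a Banach space $\U$. The error is $\norm{T(\hat f-f)}_\V$, where $T$ is a linear map into a second Banach space $\V$. A typical case is an arbitrary integral operator sampled under a singular measure, with $\Omega$ a ball of $W^{1,p}$ and the error measured in $L^q$.

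For deterministic noise of norm at most $\delta$, the answer is classical \cite{MR}. If $S$ denotes the forward operator, the optimal error is, within a factor two, the modulus of continuity
\begin{equation}\label{eq:classical}
\sup\{\norm{Tf}_\V:\ f\in\Omega,\ \norm{Sf}\le\delta\}.
\end{equation}
For random noise this quantity is too small, already by a power of $n$ in the setting of \cite{BM}. The purpose of this paper is to find its replacement.

\subsection{Overview of the results}

We let $f$ in \eqref{eq:classical} be random, and ask that $Sf$ be no larger than the noise in each fixed direction:
\[
\omega(\delta)=\sup\big\{t:\ \text{some random $f\in\Omega$ has $\norm{Tf}_\V=t$ and $Sf$ is $\delta$-sub-Gaussian}\big\}.
\]
For model \eqref{eq:model}, $S$ is the operator $A$ with values in $L^2(\nu)$, and we write $\omega_\nu$. Our main result is that the minimax risk satisfies
\[
\Rn(\nu)\asymp\omega_\nu(\sigma/\sqrt n),
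\]
where $\sigma^2$ bounds the noise variance. This holds for every operator with bounded point evaluations, every design and every $n$. We need $\U$ to be a UMD space and $\V$ to lie between a Hilbert space and a UMD space in the sense of complex interpolation. The lower constant depends only on the two spaces. The upper constant depends only on two ratios involving the signal and noise amplitudes, and becomes universal for large $n$ if $\Omega$ is precompact. The estimator minimizes a convex data fidelity term over $\Omega$ and does not use $\nu$.

The main difficulty is the lower bound. If the noise may be any sub-Gaussian vector, it is immediate, because $Sf$ could itself be the noise. Gaussian noise, however, can be told apart from other sub-Gaussian vectors, for instance by quadratic statistics. We show that under our geometric assumptions this improves the risk by at most a constant factor. We also show that for $\ell^1$ balls, or for the supremum norm as loss, it can improve the risk by an unbounded factor.

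\subsection{Related work}

In the learning setting, optimal rates under source conditions are due to Caponnetto and De Vito \cite{CDV} for prediction and to \cite{BM} for reconstruction. More general spectra are treated in \cite{BM2}. Outside Hilbert scales, Bubba et al.\ \cite{BBHR} give upper bounds for convex penalties. Rastogi et al.\ \cite{RBHR} obtain matching bounds for $\ell^1$-regularization, using a weighted bi-Lipschitz condition that ties the operator to the basis.

In the white noise model, bounds that match up to constants are known in three main situations. The first is the diagonal one, which includes ellipsoids, $\ell^p$ bodies and wavelet--vaguelette decompositions \cite{DLM,DJ,Do95}. The second is the estimation of one linear functional, for which Donoho \cite{Do94} showed that \eqref{eq:classical} remains correct. The third is the direct problem $T=S$, which is governed by local entropy \cite{Bi,YB,Ne}.

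For arbitrary operators, the closest work is that of Juditsky and Nemirovski. They prove that linear estimates are optimal up to logarithms when $\Omega$ and the dual unit ball of $\V$ are spectratopes \cite{JN1}. In the $\ell^p$ and $\ell^q$ scales this means $q\le2\le p$. Their polyhedral estimate \cite{JN2} is the model for our regularization method, and is shown to be nearly optimal in those cases and in certain diagonal ones. For general convex models, the bounds of Chen et al.\ \cite{Ch} match up to polynomial factors. Table~\ref{ta:1} gives a summary.

\begin{table}[ht]
{\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Operator & Prior set & Loss & Gap\\
\hline
\cite{DLM,DJ,Do95} & (almost) diagonal & aligned & aligned & constant\\
\cite{Do94} & arbitrary & convex & one functional & constant\\
\cite{Ne} & arbitrary & convex & $T=S$ & constant\\
\cite{BM} & power spectrum & source set & $T=B_\nu^s$ & constant\\
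\cite{JN1} & arbitrary & e.g.\ $\ell^p$, $p\ge2$ & e.g.\ $\ell^q$, $q\le 2$ & logarithmic\\
This paper & arbitrary & e.g.\ $L^p$, $1<p<\infty$ & e.g.\ $L^q$, $1<q<\infty$ & constant\\
\hline
\end{tabular}}
\smallskip
\caption{\label{ta:1}Gap between upper and lower bounds on the minimax risk.}
\end{table}

We borrow several tools. The duality between sub-Gaussian laws and mixtures of hyperbolic cosines was used in discrepancy theory by Dadush et al.\ \cite{DGLN}. Splitting a measure into well-concentrated pieces at a small cost in entropy is the theme of \cite{El,EM}. The decoupling inequality in UMD spaces is due to McConnell \cite{Mc} and Hitczenko, and we use its standard proof, see \cite{HNVW}. To our knowledge, the formula for the risk and the construction of a least favorable prior from these tools are new.

Section~\ref{se:not} introduces the models, the modulus and the estimator. The results are stated in Section~\ref{se:main} and discussed in Section~\ref{se:disc}. Sections~\ref{se:up} and~\ref{se:low} prove the upper and lower bounds. The counterexamples are in the Appendix.

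\section{Notation and Preliminaries}\label{se:not}

Throughout, $\U$ and $\V$ are separable real Banach spaces, $T:\U\to\V$ is bounded and linear, and $\Omega=\{f\in\U:\norm f_\U\le R\}$. We write $H$ for entropy, $I$ for mutual information and $\K$ for the Kullback--Leibler divergence, all in natural units. For a random vector $W$ we put $\norm W_{L^2}=(\E\norm W^2)^{1/2}$.

\subsection{The operator and its discretization}

Let $\X$ be a standard Borel space. For the learning problem we make the assumption of \cite{BM} on the operator.

\begin{assumption}\label{as:A}
The space $\U$ is continuously embedded in a separable Hilbert space $\h$, and $(Af)(x)=\inner{f,F_x}_{\h}$ for a measurable map $x\mapsto F_x$ with $\norm{F_x}_{\h}\le\kappa$.
\end{assumption}

Let $S_\nu f$ be the class of $Af$ in $L^2(\nu)$. The operator $B_\nu=S_\nu^\star S_\nu=\E[F_X\otimes F_X]$ on $\h$ has finite trace, so $S_\nu$ is compact. We denote by $\mu_j$ the positive eigenvalues of $B_\nu$, by $e_j$ the eigenvectors, and by $P$ the orthogonal projection onto their closed span. Then $PF_X=F_X$ almost surely. For a design $\x\in\X^n$ we put $S_\x f=((Af)(x_i))_{i\le n}$, and give $\R^n$ its standard, unnormalized inner product.

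\subsection{Statistical models and noise assumptions}

Let $\M(\nu)$ be the set of pairs $(f,\rho)$, where $f\in\Omega$ and $\rho$ is a law of $(X,Y)$ with $X\sim\nu$ such that $\eps=Y-(Af)(X)$ satisfies
\begin{equation}\label{eq:bern}
\E[\eps\mid X]=0,\qquad \E[|\eps|^m\mid X]\le\tfrac12m!\,\sigma^2M^{m-2}\quad(m\ge2).
\end{equation}
If $M\ge\sigma$, this includes $\mathcal N(0,\sigma^2)$ noise. The minimax risk is
\[
\Rn(\nu)=\inf_{\hat v}\sup_{(f,\rho)\in\M(\nu)}\norm{\hat v-Tf}_{L^2},
\]
where $\hat v$ ranges over all $\V$-valued estimators based on a sample $\z=(\x,\y)$ of size $n$. These estimators may depend on $\nu$.

We also consider two sequence models. Let $S$ be a compact operator from $\U$ to a separable Hilbert space $\G$. We call a random vector $\xi$ \emph{$\delta$-sub-Gaussian} if
\begin{equation}\label{eq:sg}
\E e^{\inner{h,\xi}}\le e^{\delta^2\norm h^2/2}\qquad\text{for all }h\in\G.
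\end{equation}
We observe the coordinates of $\y=Sf+\xi$ in a fixed orthonormal basis. The noise sequence need not belong to $\G$, and for it \eqref{eq:sg} is required only for finitely supported $h$. We write $\Rw(\delta)$ for the minimax risk over $\Omega$ when the coordinates of $\xi$ are i.i.d.\ $\mathcal N(0,\delta^2)$. We write $\Rs(\delta)$ when the supremum also runs over all $\delta$-sub-Gaussian laws of $\xi$. Clearly $\Rw\le\Rs$.

\subsection{Prior classes and error norms}

The \emph{UMD constant} $\beta(\U)\in[1,\infty]$ is the least $\beta$ such that
\[
\Big\lVert\sum_k\pm d_k\Big\rVert_{L^2}\le\beta\,\Big\lVert\sum_kd_k\Big\rVert_{L^2}
\]
for all finite $\U$-valued martingale difference sequences and all deterministic signs. The next assumption is used only for the lower bound.

\begin{assumption}\label{as:G}
We have $\beta(\U)<\infty$. The space $\V$ is isometric to a real subspace of a complex interpolation space $[\V_0,\V_1]_\vartheta$, where $0<\vartheta<1$, $\V_0$ is a Hilbert space and $\beta(\V_1)<\infty$.
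\end{assumption}

Both conditions pass to subspaces. They hold for Hilbert spaces, for $L^p$ and $\ell^q(L^p)$ with $1<p,q<\infty$, and for the Schatten classes with $1<p<\infty$, with constants depending only on the exponents \cite{BL,HNVW}. They therefore hold for Sobolev and Besov spaces in the same range.

\begin{example}
Let $\h=L^2[0,1]$ and $(Af)(x)=\int_0^1a(x,t)f(t)\,dt$, where $a$ is bounded and measurable. Take $\U=W^{1,p}[0,1]$ and $\V=L^q[0,1]$ with $1<p,q<\infty$, and let $T$ be the inclusion. Both assumptions hold, for every design $\nu$.
\end{example}

\subsection{The stochastic modulus of continuity}

The next two definitions apply to any bounded, convex, symmetric set $\Omega\subset\U$.

\begin{defi}[\textbf{Stochastic modulus}]\label{de:mod}
We let $\omega(\delta)$ be the supremum of all $t\ge0$ for which there is a symmetric random vector $f$, taking finitely many values in $\Omega$, such that $\norm{Tf}_\V=t$ almost surely and $Sf$ is $\delta$-sub-Gaussian. For $S=S_\nu$ we write $\omega_\nu$.
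\end{defi}

Laws on two points $\pm f$ give exactly \eqref{eq:classical}. In particular, $\omega(\delta)>0$ unless $T$ vanishes on $\Omega$. Replacing $f$ by $f/u$ shows that
\begin{equation}\label{eq:scale}
\omega(\delta)\le\omega(u\delta)\le u\,\omega(\delta)\qquad(u\ge1).
\end{equation}

\begin{example}[\textbf{Source conditions}]\label{ex:source}
For $\Omega=\{B_\nu^rh:\norm h_{\h}\le R\}$ and $T=B_\nu^s$,
\[
\omega_\nu(\delta)^2=\sup\Big\{\sum_j\mu_j^{2s}t_j^2:\ \sum_j\mu_j^{-2r}t_j^2\le R^2,\ \ \mu_jt_j^2\le\delta^2\text{ for all }j\Big\}.
\]
For ``$\le$'' take $t_j^2=\E\inner{f,e_j}^2$. For ``$\ge$'' take finite sums $f=\sum\pm t_je_j$ with independent signs. If $\mu_j\asymp j^{-b}$ and $0\le s\le\frac12$, we recover the rate $R(\sigma^2/(R^2n))^{b(r+s)/(2br+b+1)}$ of \cite{BM} at $\delta=\sigma/\sqrt n$.
\end{example}

\begin{example}[\textbf{Sparsity}]
Put a spike of height $a=\delta\sqrt{\log m}$, with a random sign, at a uniform position of $\R^m$. Its Laplace transform is at most $1+(\cosh(a\norm h)-1)/m$. Comparing power series shows that it is $\delta$-sub-Gaussian. So is a vector of $k$ independent such blocks. For $S=T=\mathrm{Id}$, the $\ell^p$ ball of radius $R=k^{1/p}a$ and the $\ell^q$ loss, this gives $\omega(\delta)\ge R^{p/q}(\delta^2\log m)^{(1-p/q)/2}$. For $p<q$ this is the sparse rate of \cite{DJ}, including its logarithm.
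\end{example}

\subsection{Regularization}\label{se:reg}

\begin{defi}[\textbf{Fidelity}]
A \emph{fidelity of level $\delta$} is a finite convex combination
\[
\Psi=\sum_j\alpha_j\psi_{h_j},\qquad \psi_h(z)=\cosh(\inner{h,z})\,e^{-\delta^2\norm h^2/2}.
\]
We call the $h_j$ its directions. Its \emph{radius} is
$\rad(\Psi)=\sup\{\norm{Tg}_\V:g\in\Omega,\ \Psi(Sg)<e\}$.
\end{defi}

A fidelity is convex and even, hence nondecreasing along rays from the origin. Given $\Psi$ and data $\y$, the regularized solution is the first element $\hat f$ of a fixed dense sequence in $\Omega$ such that
\begin{equation}\label{eq:est}
\Psi(\y-S\hat f)\le\inf_{g\in\Omega}\Psi(\y-Sg)+1.
\end{equation}

For the learning problem we take $S=S_\x$. An \emph{empirical fidelity} is a fidelity on $\R^n$ of level $\sqrt2\sigma$ with directions in $[-\frac1{2M},\frac1{2M}]^n$. Enumerate those with rational coefficients and directions, and let $\rad^*(\x)$ be the infimum of their radii. It is positive unless $T=0$, because all of them are bounded by $\exp(\norm z^2/4\sigma^2)$. We select the first one of radius at most $2\rad^*(\x)$, and denote by $f_\z$ the resulting solution \eqref{eq:est}. Radii can be computed on a countable dense subset of $\Omega$, so $f_\z$ is measurable. It does not depend on $\nu$.

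\section{Main results: upper and lower bounds on the minimax risk}\label{se:main}

Put $D=\kappa\sup_{f\in\Omega}\norm f_{\h}$ and $\bar\sigma^2=\sigma^2+D^2+DM$.

\begin{theo}\label{th:up}
Let Assumption~\ref{as:A} hold, and let $\nu$ be any design.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $(f,\rho)\in\M(\nu)$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\norm{T(f_\z-f)}_\V\le64\log^2(40/\eta)\;\omega_\nu(\bar\sigma/\sqrt n).
\]
\item[(ii)] If $\Omega$ is precompact in $\h$, there is $n_0$ such that for all $n\ge n_0$, $(f,\rho)\in\M(\nu)$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\norm{T(f_\z-f)}_\V\le92\log^3(40/\eta)\;\omega_\nu(\sigma/\sqrt n).
\]
\end{enumerate}
\end{theo}

\begin{theo}\label{th:low}
Let Assumption~\ref{as:G} hold. There is $c_\V>0$, depending only on $\vartheta$ and $\beta(\V_1)$, such that for all $S$, $T$, $R$ and $\delta$,
\[
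\Rw(\delta)\ge\frac{c_\V}{\beta(\U)}\,\omega(\delta).
\]
If Assumption~\ref{as:A} also holds and $M\ge\sigma$, then for all $\nu$ and $n\ge 1$,
\[
\Rn(\nu)\ge\frac{c_\V}{\beta(\U)}\,\omega_\nu(\sigma/\sqrt n).
\]
\end{theo}

Integrating the bounds of Theorem~\ref{th:up} over $\eta$ and using \eqref{eq:scale}, we obtain the optimal rate.

\begin{cor}\label{co:main}
Let Assumptions~\ref{as:A} and~\ref{as:G} hold, and let $M\ge\sigma$. With a universal constant $C$, for all $\nu$ and $n\ge1$,
\[
\frac{c_\V}{\beta(\U)}\,\omega_\nu\Big(\frac\sigma{\sqrt n}\Big)\le\Rn(\nu)\le C\,\frac{\bar\sigma}\sigma\,\omega_\nu\Big(\frac\sigma{\sqrt n}\Big).
\]
The upper bound is attained by $f_\z$ for all designs at once. If $\Omega$ is precompact in $\h$, the factor $\bar\sigma/\sigma$ can be omitted for $n\ge n_0$.
\end{cor}

In the precompact case and for each fixed $\nu$, the rate is thus strongly minimax optimal in the sense of \cite{BM}: the asymptotic constants do not depend on $\sigma$, $M$ or $R$.

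Against sub-Gaussian noise, no geometric assumption is needed.

\begin{theo}\label{th:sg}
For all $\U$, $\V$, $T$, $R$, $\delta$ and every compact $S$,
\[
\tfrac12\,\omega(\delta)\le\Rs(\delta)\le19\,\omega(\delta).
\]
\end{theo}

Under Assumption~\ref{as:G} it follows that $\Rw\asymp\omega\asymp\Rs$, with constants independent of $S$, $T$, $R$ and $\delta$. In other words, white noise is least favorable, up to a constant, among all sub-Gaussian noises. By Corollary~\ref{co:main}, random sampling from an unknown design then has the same optimal rate as white noise. Our last result shows that neither half of Assumption~\ref{as:G} can be dropped.

\begin{theo}\label{th:counter}
The ratio $\omega(1)/\Rw(1)$ is unbounded in each of the following cases.
\begin{enumerate}
\item[(i)] $\Omega$ is the unit ball of a fixed space $\U$ which, for every $m$, has a subspace $2$-isomorphic to $\ell^1_m$. The operators $S$ and $T$ range over the operators into Euclidean spaces.
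\item[(ii)] $\Omega$ ranges over the balls of Euclidean spaces, $S$ over the operators into Euclidean spaces, and $T$ over the operators into the spaces $\ell^\infty_m$.
\end{enumerate}
\end{theo}

Part (i) applies to $\ell^1$, $L^1$, $c_0$ and $C[0,1]$. For $\ell^p$ balls (with $c_0$ for $p=\infty$) and Hilbert losses, the equivalence $\Rw\asymp\omega$ therefore holds uniformly in the operators if and only if $1<p<\infty$.

\section{Discussion}\label{se:disc}

{\em Why one packing is not enough.} The lower bound of \cite{BM} applies Fano's lemma to a packing of one Kullback--Leibler ball. This method cannot give Theorem~\ref{th:low}. Take $S=\mathrm{Id}$ and $T=\mathrm{diag}(j^{-1/2})$ on Euclidean $\R^d$, with $R$ large. Independent signs show that $\omega(\delta)\ge\delta\sqrt{\log d}$. On the other hand, for each $k\ge1$ the image under $T$ of a ball of radius $\delta\sqrt k$ is covered by $e^k$ balls of radius $O(\delta)$. A local packing therefore certifies only an error of order $\delta$. Our proof adds up the errors at all levels of information.

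{\em Relation to majorizing measures.} Without a prior constraint and for $S=\mathrm{Id}$ on $\R^d$, the risk $\Rw(\delta)$ equals $\norm{T\xi}_{L^2}$. The inequality $\omega\lesssim\Rw$ is then a form of Talagrand's sub-Gaussian comparison theorem \cite{Ta}, which holds for every norm. Theorem~\ref{th:low} is a version under a constraint, and Theorem~\ref{th:counter} shows that the constraint makes the geometry matter.

{\em Smoothness and the design.} Our prior sets are fixed in advance, so they can express ordinary smoothness, and all the influence of $\nu$ is carried by $\omega_\nu$. The source sets of Example~\ref{ex:source} depend on $\nu$. Our estimator must be given the set, whereas the spectral methods of \cite{BM} need only its parameters. The upper bound of \cite{BM} is thus not a special case of ours.

{\em What remains open.} Once the fidelity is chosen, \eqref{eq:est} is a convex program. We give no efficient method for choosing it, and we do not address adaptation to $\sigma$, $M$ or $\Omega$. We do not know whether Theorem~\ref{th:low} extends to $L^1$ losses, nor exactly which spaces $\U$ outside the UMD class satisfy it. Prior sets that are not symmetric are not covered.

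\section{Proof of the Upper Bounds}\label{se:up}

\subsection{Fidelities of small radius}

In this subsection, $\Omega$ is any bounded, convex, symmetric set.

\begin{lem}\label{le:err}
Let $\Psi$ be a fidelity.
\begin{enumerate}
\item[(i)] If $g\in\Omega$, $u\ge1$ and $\Psi(Sg)<e^u$, then $\norm{Tg}_\V\le u\rad(\Psi)$.
\item[(ii)] Let $\y=Sf+\xi$ with $f\in\Omega$ and $\E\Psi(\xi)\le1$. With probability at least $1-\eta$, the solution \eqref{eq:est} satisfies $\norm{T(\hat f-f)}_\V\le2\log(3/\eta)\rad(\Psi)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\Psi$ is the Laplace transform of a positive measure of mass at most one. By H\"older's inequality, $\Psi(Sg/u)\le\Psi(Sg)^{1/u}<e$. Since $g/u\in\Omega$, this proves (i).

For (ii), put $g=(f-\hat f)/2\in\Omega$. Then $Sg=\frac12(\y-S\hat f)-\frac12\xi$. As $\Psi$ is convex and even, \eqref{eq:est} gives $\Psi(Sg)\le\Psi(\xi)+\frac12$. By Markov's inequality this is less than $3/\eta$ with probability at least $1-\eta$. Now apply (i).
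\end{proof}

\begin{prop}\label{pr:dual}
Let $S$ be compact and let $\mathcal W$ be dense in $\G$. There is a fidelity of level $\delta$, with directions in $\mathcal W$, such that $\rad(\Psi)\le4\,\omega(\delta)$.
\end{prop}

\begin{proof}
Put $t=4\omega(\delta)$ and $\Omega_t=\{g\in\Omega:\norm{Tg}_\V=t\}$. If $t=0$ or $\Omega_t$ is empty, then $\norm{Tg}_\V\le t$ on $\Omega$ and any fidelity will do. So assume otherwise.

On bounded sets the functions $\psi_h$ are Lipschitz, uniformly in $h$. Since $S\Omega_t$ is precompact, there are $g_1,\dots,g_m\in\Omega_t$ such that each $g\in\Omega_t$ satisfies $\sup_h|\psi_h(Sg)-\psi_h(Sg_i)|\le1$ for some $i$. The vectors $(\Psi(Sg_i))_{i\le m}$, for $\Psi$ with directions in $\mathcal W$, form a convex subset of $\R^m$. If it meets $(4,\infty)^m$, the corresponding $\Psi$ exceeds $3>e$ on $S\Omega_t$. Monotonicity along rays then gives $\rad(\Psi)\le t$, as required.

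Suppose that it does not. By separation there is a probability vector $p$ with $\sum_ip_i\psi_h(Sg_i)\le4$ for all $h\in\mathcal W$, hence for all $h\in\G$. Let $f$ equal $g_i$ with probability $p_i$, multiplied by an independent random sign. For a unit vector $h$, the symmetric variable $W=\inner{h,Sf}/\delta$ satisfies $\E e^{aW}\le4e^{a^2/2}$ for all real $a$. Averaging over $a\sim\mathcal N(0,\frac12)$ gives $\E e^{W^2/4}\le4\sqrt2\le8$. By Jensen's inequality $\E e^{W^2/12}\le2$, so $\E W^{2k}\le12^kk!$. Using $(2k)!\ge2^k(k!)^2$, we get
\[
\E e^{aW}=\sum_{k\ge0}\frac{a^{2k}\,\E W^{2k}}{(2k)!}\le e^{6a^2}.
\]
Thus $Sf$ is $\sqrt{12}\,\delta$-sub-Gaussian. By \eqref{eq:scale}, $t\le\sqrt{12}\,\omega(\delta)<t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sg}]
Apply Proposition~\ref{pr:dual} with $\mathcal W$ the finitely supported vectors. Every $\delta$-sub-Gaussian noise has $\E\Psi(\xi)\le1$. By Lemma~\ref{le:err},
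\[
\Rs(\delta)\le8\,\omega(\delta)\Big(\int_0^1\log^2(3/\eta)\,d\eta\Big)^{1/2}\le19\,\omega(\delta).
\]
Conversely, let $f$ and $t$ be as in Definition~\ref{de:mod}, and let $\hat v$ have maximal risk $\varrho$. Signal $g\in\Omega$ with zero noise gives $\norm{\hat v(Sg)-Tg}_\V\le\varrho$. Zero signal with noise $Sf$ gives $\norm{\hat v(Sf)}_{L^2}\le\varrho$. Hence $t=\norm{Tf}_{L^2}\le2\varrho$.
\end{proof}

\subsection{From the population to the sample}

Comparing the empirical and population covariance operators would cost a factor $\log n$. We avoid it by comparing the fidelities term by term. We use the inequality of Pinelis and Sakhanenko \cite{PS}: independent centered vectors $\xi_i$ in a separable Hilbert space satisfy
\begin{equation}\label{eq:PS}
\E\cosh\Big\lVert\sum_i\xi_i\Big\rVert\le\prod_i\E\big[e^{\norm{\xi_i}}-\norm{\xi_i}\big].
\end{equation}

\begin{prop}\label{pr:sample}
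Let $\Omega'\subset\Omega$ be convex and symmetric, with $\kappa\norm{Pg}_{\h}\le d$ on $\Omega'$. Let $T'$ be a bounded operator on $\U$, and let $\omega'$ be the modulus of $(\Omega',S_\nu,T')$. Put $s^2=\sigma^2+d^2+dM$. There is a random variable $Z=Z(\x)>0$ with $\E Z\le2$ and, for almost every $\x$, an empirical fidelity $\Phi$ such that
\[
g\in\Omega',\quad\Phi(S_\x g)<6\quad\Longrightarrow\quad\norm{T'g}\le16\log(e+6Z)\,\omega'(s/\sqrt n).
\]
\end{prop}

\begin{proof}
By Proposition~\ref{pr:dual} and \eqref{eq:scale}, there is a fidelity $\Psi=\sum_j\alpha_j\psi_{h_j}$ on $L^2(\nu)$, of level $4s/\sqrt n$, whose radius for $(\Omega',S_\nu,T')$ is at most $16\,\omega'(s/\sqrt n)$.

Fix $j$ and write $h_j=nu$. Put $b=(2M+2\sigma+4d)^{-1}$, $\bar u=u\mathbf 1\{|u|\le b\}$ and $w_j=(\bar u(x_i))_{i\le n}$. Then $w_j$ is an admissible direction for an empirical fidelity. Let
\[
\zeta=\frac d\kappa\Big\lVert\sum_{i=1}^n\big(\bar u(x_i)F_{x_i}-\E[\bar u(X)F_X]\big)\Big\rVert_{\h}.
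\]
Outside a $\nu$-null set, $(Ag)(x)=\inner{Pg,F_x}$ and $|(Ag)(x)|\le d$ for all $g\in\Omega'$. Also $|u-\bar u|\le u^2/b$. Hence, almost surely and for all $g\in\Omega'$,
\[
|\inner{h_j,S_\nu g}-\inner{w_j,S_\x g}|\le\zeta+nd\norm u^2/b,
\]
where $\norm u$ is the norm in $L^2(\nu)$. Since $\cosh(a+c)\le e^{|c|}\cosh a$, it follows that
\begin{equation}\label{eq:term}
\psi_{h_j}(S_\nu g)\le Z_j\cosh(\inner{w_j,S_\x g})\,e^{-\sigma^2\norm{w_j}^2},
\end{equation}
with $Z_j=\exp\big(\zeta+\sigma^2\norm{w_j}^2+n\norm u^2(d/b-8s^2)\big)$.

We bound $\E Z_j$. The variable $2\zeta$ is the norm of a sum of $n$ independent centered vectors, each of norm at most $4db\le1$ and second moment at most $4d^2\norm u^2$. By \eqref{eq:PS} and the bound $e^a-a\le1+a^2$ on $[0,1]$,
\[
\E e^{2\zeta}\le2\exp(4nd^2\norm u^2).
\]
Since $2\sigma^2b^2\le1$ and $e^a\le1+2a$ on $[0,1]$, we also have $\E e^{2\sigma^2\norm{w_j}^2}\le\exp(4n\sigma^2\norm u^2)$. Finally,
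\[
2d^2+2\sigma^2+d/b\le3\sigma^2+7d^2+2dM\le8s^2.
\]
The Cauchy--Schwarz inequality now gives $\E Z_j\le\sqrt2$.

Put $Z=\sum_j\alpha_jZ_j$, and let $\Phi$ be the empirical fidelity with directions $w_j$ and coefficients $\alpha_jZ_j/Z$. By \eqref{eq:term}, $\Psi(S_\nu g)\le Z\,\Phi(S_\x g)$ on $\Omega'$. Lemma~\ref{le:err}(i) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}

By \eqref{eq:bern}, $\E[e^{w\eps}\mid X]\le1+\sigma^2w^2$ for $|w|\le1/(2M)$. Given $\x$, every empirical fidelity therefore has expectation at most one at the noise vector. By Lemma~\ref{le:err}(ii), with probability at least $1-\eta'$,
\begin{equation}\label{eq:cond}
\norm{T(f_\z-f)}_\V\le4\log(3/\eta')\rad^*(\x).
\end{equation}
Any empirical fidelity $\Phi$ can be approximated within $1/4$ on the bounded set $S_\x\Omega$ by one with rational parameters. Hence
\begin{equation}\label{eq:rat}
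\rad^*(\x)\le\sup\{\norm{Tg}_\V:g\in\Omega,\ \Phi(S_\x g)<3\}.
\end{equation}

(i) Apply Proposition~\ref{pr:sample} to $(\Omega,T)$ with $d=D$. With probability at least $1-\eta/2$ we have $Z\le4/\eta$. Then \eqref{eq:rat} gives $\rad^*(\x)\le16\log(27/\eta)\,\omega_\nu(\bar\sigma/\sqrt n)$. Conclude by \eqref{eq:cond} with $\eta'=\eta/2$.

(ii) Choose $d>0$ with $d^2+dM\le\sigma^2$, and put $\Omega_0=\{g\in\Omega:\kappa\norm{Pg}_{\h}\le d\}$. Let $\omega_1$ be the modulus of $(\Omega,S_\nu,\kappa P)$. If $S_\nu f$ is $\delta$-sub-Gaussian, then $\mu_j\E\inner{f,e_j}^2\le\delta^2$. So for every $m$,
\[
\omega_1(\delta)^2\le\kappa^2\delta^2\sum_{j\le m}\mu_j^{-1}+\kappa^2\sup_{g\in\Omega}\sum_{j>m}\inner{g,e_j}^2.
\]
By precompactness, $\omega_1(\delta)\to0$ as $\delta\to0$. Choose $n_0$ with $16\,\omega_1(\bar\sigma/\sqrt{n_0})\le d$.

Let $n\ge n_0$. Apply Proposition~\ref{pr:sample} to $(\Omega_0,T)$ with the bound $d$, and to $(\Omega,\kappa P)$ with the bound $D$. This gives $(\Phi_0,Z_0)$ and $(\Phi_1,Z_1)$. Put $\Phi=(\Phi_0+\Phi_1)/2$ and $u_i=\log(e+6Z_i)\ge1$. Let $g\in\Omega$ satisfy $\Phi(S_\x g)<3$. Then $\Phi_1(S_\x g)<6$, so $\kappa\norm{Pg}_{\h}\le u_1d$ and $g/u_1\in\Omega_0$. Also $\Phi_0(S_\x g/u_1)<6$, and therefore
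\[
\norm{Tg}_\V\le16\,u_0u_1\,\omega_\nu(\sqrt2\sigma/\sqrt n)\le23\,u_0u_1\,\omega_\nu(\sigma/\sqrt n).
\]
Each $u_i$ is at most $\log(39/\eta)$ with probability at least $1-\eta/3$. Conclude by \eqref{eq:rat} and \eqref{eq:cond} with $\eta'=\eta/3$. \qed

\section{Proof of the Lower Bound}\label{se:low}

We treat two Gaussian experiments together: white noise of level $\delta$, and model \eqref{eq:model} with $\mathcal N(0,\sigma^2)$ noise, for which $S=S_\nu$ and $\delta=\sigma/\sqrt n$. In both, we write $\z$ for the data and $\mathbb P_f$ for its law, which is defined for all $f\in\U$. We use two properties. First,
\begin{equation}\label{eq:KL}
\K(\mathbb P_f,\mathbb P_{f'})=\frac{\norm{S(f-f')}^2}{2\delta^2}.
\end{equation}
The second concerns dilations of the prior set.

\begin{lem}\label{le:dil}
If some estimator has maximal risk at most $\varrho$ on a set $\Omega$, then for every $u\ge1$ some estimator has maximal risk at most $u\varrho$ on $u\Omega$.
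\end{lem}

\begin{proof}
Divide the responses by $u$ and add an independent copy of the noise multiplied by $\sqrt{1-u^{-2}}$. This turns $\mathbb P_f$ into $\mathbb P_{f/u}$. Apply the estimator, multiply by $u$, and average over the added noise.
\end{proof}

Let $f$ be a random vector as in Definition~\ref{de:mod}, taking the values $f_1,\dots,f_m$ with probabilities $\pi\in\R^m$. This law need not be a good prior, because its fine structure may reveal its coarse structure. We decompose it into a martingale whose increments are more and more concentrated. We then make the increments independent, and prove that the data explain only a small part of their sum.

For $p\in\R^m$ and vectors $x_1,\dots,x_m$ in any space we write $p[x]=\sum_ip_ix_i$. We also fix vectors $z_1,\dots,z_m$ in the unit ball of a real Hilbert space, to be chosen in Section~\ref{se:final}. If $\V$ is a Hilbert space, one may think of $z_i=Tf_i/t$.

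\subsection{A multiscale decomposition}

A \emph{splitting} of a probability vector $p$ is a random probability vector $q$, with finitely many values, such that $\E q=p$. We call $p$ \emph{$\tau$-stable} if all its splittings satisfy
\begin{equation}\label{eq:stable}
\E\norm{(q-p)[z]}^2\le\tau\,\E\K(q,p).
\end{equation}
By Pinsker's inequality, every $p$ is $2$-stable.

\begin{lem}\label{le:split}
For every $\tau>0$, every $p$ has a splitting $q$ whose values are $\tau$-stable and which satisfies $\tau\,\E\K(q,p)\le\E\norm{(q-p)[z]}^2$.
\end{lem}

\begin{proof}
Put $\Gamma(p)=\norm{p[z]}^2+\tau H(p)$. Every splitting has $\E\K(q,p)=H(p)-\E H(q)$, so
\[
\E\Gamma(q)-\Gamma(p)=\E\norm{(q-p)[z]}^2-\tau\,\E\K(q,p).
\]
The function $\Gamma$ is continuous on the simplex, so the convex hull of its graph is compact. Hence some splitting maximizes $\E\Gamma(q)$. Comparison with the trivial splitting gives the inequality. If one of its values were not $\tau$-stable, splitting that value further would increase $\E\Gamma(q)$.
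\end{proof}

Put $\tau_k=2\cdot4^{-k}$, and choose $N\ge1$ with $\tau_N\log m\le1$. We define a Markov chain $\bpi=(\pi_0,\dots,\pi_N)$, starting at $\pi_0=\pi$. For $1\le k<N$, draw $\pi_k$ from the splitting of $\pi_{k-1}$ given by Lemma~\ref{le:split} with $\tau=\tau_k$. Draw $\pi_N$ from the splitting of $\pi_{N-1}$ into point masses. This chain is a martingale, and $\pi_{k-1}$ is $\tau_{k-1}$-stable for $1\le k\le N$. Its last value is the point mass at an index $i^*$ of law $\pi$. Put
\[
\Delta_k=\pi_k-\pi_{k-1},\qquad a_k^2=\E\norm{\Delta_k[z]}^2,\qquad b_k^2=\frac{\E\norm{\Delta_k[Sf]}^2}{2\delta^2}.
\]

\begin{lem}\label{le:budget}
We have $\sum_ka_k^2\le1$ and $\sum_k\tau_{k-1}b_k^2\le11$.
\end{lem}

\begin{proof}
The first bound follows from the orthogonality of martingale differences. Put $h_k=\E H(\pi_{k-1})-\E H(\pi_k)\ge0$. Lemma~\ref{le:split} gives $\tau_kh_k\le a_k^2$ for $k<N$, and $\tau_Nh_N\le1$. Hence $\sum_k\tau_kh_k\le2$.

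Let $q$ be a probability vector. The variational formula for $\K$ and \eqref{eq:sg} give $\inner{h,q[Sf]}\le\K(q,\pi)+\delta^2\norm h^2/2$ for all $h\in\G$. Taking $h=q[Sf]/\delta^2$ yields $\norm{q[Sf]}^2\le2\delta^2\K(q,\pi)$. By orthogonality again,
\[
b_k^2\le\frac{\E\norm{\pi_k[Sf]}^2}{2\delta^2}\le\E\K(\pi_k,\pi)=\sum_{j\le k}h_j.
\]
Since $\sum_{k\ge j}\tau_{k-1}\le\frac{16}3\tau_j$, we obtain $\sum_k\tau_{k-1}b_k^2\le\frac{32}3$.
\end{proof}

\subsection{Decoupling}

At step $k$ we also draw $\tilde\pi_k$ from the same splitting as $\pi_k$, independently given the past. The chain continues from $\pi_k$. Put
\[
\lambda_k=\tilde\pi_k-\pi_{k-1},\qquad\lambda=\sum_{k=1}^N\lambda_k\in\R^m.
\]
Each $\lambda_k$ has the law of $\Delta_k$. Given the whole chain $\bpi$, the $\lambda_k$ are independent and centered.

\begin{lem}\label{le:dec}
Let $x_1,\dots,x_m$ belong to a Banach space with UMD constant $\beta<\infty$. Then
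\[
\beta^{-1}\norm{x_{i^*}-\pi[x]}_{L^2}\le\norm{\lambda[x]}_{L^2}\le\beta\,\norm{x_{i^*}-\pi[x]}_{L^2}.
\]
\end{lem}

\begin{proof}
Put $d_{2k-1}=\frac12(\Delta_k+\lambda_k)[x]$ and $d_{2k}=\frac12(\Delta_k-\lambda_k)[x]$. Given the draws before step $k$, the vectors $\Delta_k$ and $\lambda_k$ are i.i.d.\ and centered. So $d_{2k-1}$ is conditionally centered. By exchangeability, $d_{2k}$ remains centered if we also condition on $d_{2k-1}$. Thus $(d_j)$ is a martingale difference sequence. Its sum is $x_{i^*}-\pi[x]$, and its alternating sum is $\lambda[x]$.
\end{proof}

\subsection{A bound on the posterior mean}

Fix $\epsilon>0$ and put $g=\epsilon\lambda[f]$. Given all the variables constructed so far, draw the data $\z$ from $\mathbb P_g$. Let $\ell$ be any function of $g$. We reveal to the statistician
\[
O=(\z,\ell,\bpi),\qquad\text{and put}\qquad\hat\lambda=\E[\lambda\mid O].
\]

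\begin{prop}\label{pr:post}
We have $\E\norm{\hat\lambda[z]}^2\le4\sqrt{11\epsilon^2+3H(\ell)}$.
\end{prop}

\begin{proof}
{\bf Step 1: information on one increment.} Put $I_j=I(\lambda_j;\z,\ell\mid\bpi)$. The increments are independent given $\bpi$, so
\[
I(\lambda_j;\z\mid\bpi)\le I\big(\lambda_j;\z\mid\bpi,(\lambda_k)_{k\ne j}\big)\le\E\K\big(\mathbb P_g,\mathbb P_{g-\epsilon\lambda_j[f]}\big)=\epsilon^2b_j^2.
\]
The second inequality holds because $g-\epsilon\lambda_j[f]$ is a function of the conditioning variables. The equality is \eqref{eq:KL}. Hence $I_j\le\epsilon^2b_j^2+H(\ell)$. By Lemma~\ref{le:budget} and $\sum_j\tau_{j-1}\le3$,
\begin{equation}\label{eq:info}
\sum_j\tau_{j-1}I_j\le11\epsilon^2+3H(\ell).
\end{equation}

{\bf Step 2: interaction of two increments.} Draw $(\lambda_k')_k$ from the conditional law of $(\lambda_k)_k$ given $O$, independently of $(\lambda_k)_k$ given $O$. Then
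\[
\E\norm{\hat\lambda[z]}^2=\sum_{j,k}c_{jk},\qquad c_{jk}=\E\inner{\lambda_j'[z],\lambda_k[z]}=c_{kj}.
\]
Fix $j\le k$ and put $q=\E[\tilde\pi_k\mid\bpi,\lambda_j']$. By the Cauchy--Schwarz inequality,
\[
|c_{jk}|=\big|\E\inner{\lambda'_j[z],(q-\pi_{k-1})[z]}\big|\le a_j\,\norm{(q-\pi_{k-1})[z]}_{L^2}.
\]
Given $\bpi$, the vector $q$ is a splitting of $\pi_{k-1}$, which is $\tau_{k-1}$-stable. So \eqref{eq:stable} gives
\[
\E\norm{(q-\pi_{k-1})[z]}^2\le\tau_{k-1}\,\E\K(q,\pi_{k-1}).
\]
Given all the other variables, draw an index $i$ from $\tilde\pi_k$. Its law given $\bpi$ is $\pi_{k-1}$, and its law given $(\bpi,\lambda_j')$ is $q$. Moreover, $i$ and $\lambda_j'$ are independent given $O$. By data processing, and because $(O,\lambda_j')$ has the law of $(O,\lambda_j)$,
\[
\E\K(q,\pi_{k-1})=I(i;\lambda_j'\mid\bpi)\le I(\z,\ell;\lambda_j'\mid\bpi)=I_j.
\]
We have shown that $|c_{jk}|\le a_j\sqrt{\tau_{k-1}I_j}$ for $j\le k$.

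{\bf Step 3: summation.} Since $\sum_{k\ge j}\sqrt{\tau_{k-1}}\le2\sqrt{\tau_{j-1}}$,
\[
\sum_{j,k}c_{jk}\le2\sum_{j\le k}|c_{jk}|\le4\sum_ja_j\sqrt{\tau_{j-1}I_j}\le4\Big(\sum_ja_j^2\Big)^{1/2}\Big(\sum_j\tau_{j-1}I_j\Big)^{1/2}.
\]
Conclude by Lemma~\ref{le:budget} and \eqref{eq:info}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}\label{se:final}

We recall three facts on complex interpolation. The norm of $v$ in $[\V_0,\V_1]_\vartheta$ is the infimum of $\max_{j=0,1}\sup_y\norm{G(j+\mathrm iy)}_{\V_j}$ over the functions $G$ with $G(\vartheta)=v$ in Calder\'on's linear space of analytic functions on the strip. There are probability measures $m_0,m_1$ on $\R$, depending only on $\vartheta$, such that every function in that space satisfies
\begin{equation}\label{eq:cald}
\norm{G(\vartheta)}\le\Big(\int\norm{G(\mathrm iy)}_{\V_0}\,dm_0(y)\Big)^{1-\vartheta}\Big(\int\norm{G(1+\mathrm iy)}_{\V_1}\,dm_1(y)\Big)^{\vartheta},
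\end{equation}
see \cite[Lemma 4.3.2]{BL}. Finally, interpolating the martingale transforms gives $\beta(\V)\le\beta_1:=\beta(\V_1)$, see \cite[Section 4.2]{HNVW}.

Let $f$ and $t>0$ be as in Definition~\ref{de:mod}, and let some estimator have maximal risk $\varrho$ on $\Omega$. We must prove that $\varrho\ge c_\V t/\beta(\U)$. After rescaling $T$ we may assume $t=1$. By symmetry, $\pi[f]=0$. Put
\[
\gamma=\tfrac1{17}(8\beta_1^2)^{-4/(1-\vartheta)},\qquad\epsilon=\gamma/\beta(\U).
\]
For each $i$, choose $G_i$ with $G_i(\vartheta)=Tf_i$ and boundary norms at most $2$. Let $z_i$ be the function $y\mapsto\frac12G_i(\mathrm iy)$. It lies in the unit ball of $L^2(m_0;\V_0)$, which we regard as a real Hilbert space. We carry out the preceding construction with these $z_i$, and let $\ell$ be the least integer $j\ge0$ with $g\in2^j\Omega$.

{\bf Step 1: the prior almost lives on $\Omega$.} By Lemma~\ref{le:dec}, $\E\norm g_\U^2\le\gamma^2R^2$. If $\ell\ge1$, then $\norm g_\U^2/R^2>4^{\ell-1}\ge\ell$. Hence $\E\ell\le\gamma^2$ and $\E4^\ell\le1+4\gamma^2\le5$.

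Since $\ell$ is part of $O$, the statistician can use the estimator of Lemma~\ref{le:dil} with $u=2^\ell$. This gives a function $\hat v$ of $O$ with $\norm{Tg-\hat v}_{L^2}\le\sqrt5\varrho$. Conditional expectation is a contraction and fixes $\hat v$, so
\begin{equation}\label{eq:bayes}
\epsilon\,\norm{\lambda[Tf]-\hat\lambda[Tf]}_{L^2}=\norm{Tg-\E[Tg\mid O]}_{L^2}\le2\sqrt5\,\varrho.
\end{equation}

{\bf Step 2: the posterior mean is small.} Among laws on the nonnegative integers with mean $a$, the geometric law has the largest entropy. That entropy is $\log(1+a)+a\log(1+1/a)\le2\sqrt a$. Hence $H(\ell)\le2\gamma$. Define
\[
W_j^2=\int\norm{\hat\lambda[G(j+\mathrm iy)]}_{\V_j}^2\,dm_j(y),\qquad j=0,1.
\]
As $\epsilon\le\gamma\le1$, Proposition~\ref{pr:post} gives $\E W_0^2=4\,\E\norm{\hat\lambda[z]}^2\le16\sqrt{17\gamma}$. Jensen's inequality and Lemma~\ref{le:dec} in $\V_1$, for each fixed $y$, give $\E W_1^2\le16\beta_1^2$. Apply \eqref{eq:cald} to $\sum_i\hat\lambda_iG_i$, where $\hat\lambda_i$ are the coordinates of $\hat\lambda$. This yields $\norm{\hat\lambda[Tf]}_\V\le W_0^{1-\vartheta}W_1^\vartheta$. By H\"older's inequality and the choice of $\gamma$,
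\[
\norm{\hat\lambda[Tf]}_{L^2}\le4\beta_1(17\gamma)^{(1-\vartheta)/4}=\frac1{2\beta_1}.
\]

{\bf Step 3: conclusion.} Lemma~\ref{le:dec} in $\V$ gives $\norm{\lambda[Tf]}_{L^2}\ge1/\beta_1$. With Step 2 and \eqref{eq:bayes}, we get $2\sqrt5\varrho\ge\epsilon/(2\beta_1)$. This proves both claims with $c_\V=\gamma/(9\beta_1)$. \qed

\appendix

\section{Proof of Theorem~\ref{th:counter}}

We build a sub-Gaussian signal in which each block of coordinates determines the location of the next. Quadratic statistics find the locations, and so recover the earlier blocks.

\subsection{A tree}

Fix $J\ge1$ and integers $k_1,\dots,k_J\ge J^4$, to be chosen below. A \emph{branch} is a sequence $\bu=(u_1,\dots,u_J)$ with $u_j\in\{\pm1\}^{k_j}$. Its \emph{node} of level $j$ is $v=(u_1,\dots,u_{j-1})$, and we write $k(v)=k_j$. On the Euclidean space $\G_0=\bigoplus_v\R^{k(v)}$ we use the second inner product
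\[
\inner{\theta,\theta'}_*=\sum_v\frac{\inner{\theta_v,\theta'_v}}{k(v)}.
\]
Let $\theta^\bu\in\G_0$ have the block $u_j$ at the level-$j$ node of $\bu$, for each $j$, and zero blocks elsewhere. Then $\norm{\theta^\bu}_*^2=J$.

For a uniform branch, $\theta^\bu$ is $1$-sub-Gaussian in the Euclidean structure. Indeed, given the level-$j$ node $v$, we have $\E e^{\inner{h_v,u_j}}\le e^{\norm{h_v}^2/2}\le e^{\norm{h^{(j)}}^2/2}$, where $h^{(j)}$ consists of all blocks of $h$ of level $j$. Successive conditioning gives \eqref{eq:sg}. An independent random sign preserves this property.

\subsection{An estimator}

Let $\y=\theta+\xi$, where $\xi$ is standard Gaussian and $\norm\theta_*^2\le J$. Put $a_v^2=\norm{\theta_v}^2/k(v)$. The statistic $Q_v=\norm{\y_v}^2/k(v)-1$ has mean $a_v^2$ and variance $(2+4a_v^2)/k(v)\le6J/k(v)$. The number of nodes of level $j$ depends only on $k_1,\dots,k_{j-1}$. By Chebyshev's inequality we can choose the $k_j$ one after the other so that, for all such $\theta$, the event
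\[
\mathcal E=\{|Q_v-a_v^2|\le J^{-2}\text{ for all }v\}
\]
has probability at least $1-J^{-2}$.

Let $V$ consist of the nodes with $Q_v\ge2J^{-2}$ and their ancestors. For each node $(v,u)\in V$, take the vector with block $u$ at $v$ and zero elsewhere. Let $\Pi_V$ be the projection onto the span of these vectors. It acts blockwise, so it is orthogonal for both inner products. We estimate $\theta$ by $\Pi_V\y$, and use three facts.
\begin{enumerate}
\item[(a)] On $\mathcal E$, every $v\notin V$ has $a_v\le2/J$.
\item[(b)] We have $\E[\norm{\Pi_V\xi}_*^2\mathbf 1_{\mathcal E}]\le1$. Indeed, on $\mathcal E$ the set $V$ is contained in the deterministic set $V_\theta$ of nodes with $a_v\ge1/J$ and their ancestors. This set has at most $J^4$ elements, so $\E\norm{\Pi_{V_\theta}\xi}_*^2\le J^4/\min_jk_j\le1$.
\item[(c)] For every branch, $(\mathrm{Id}-\Pi_V)\theta^\bu$ has at most one nonzero block at the nodes of $V$, namely at the last node of $\bu$ in $V$. That block has $*$-norm at most $1$. On the blocks outside $V$, the projection $\Pi_V$ is zero.
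\end{enumerate}

\subsection{Proof of (ii)}

Take $\U=(\G_0,\norm\cdot_*)$, $R=\sqrt J$, $S=\mathrm{Id}$ into $\G_0$, and $T\theta=(\inner{\theta,\theta^\bu}_*)_\bu$ with the supremum norm. The random vector $\pm\theta^\bu$ shows that $\omega(1)\ge J$. On $\mathcal E$, facts (a) and (c) give for every branch
\[
|\inner{\Pi_V\y-\theta,\theta^\bu}_*|\le|\inner{\theta,(\mathrm{Id}-\Pi_V)\theta^\bu}_*|+\sqrt J\norm{\Pi_V\xi}_*\le\sqrt J+2+\sqrt J\norm{\Pi_V\xi}_*.
\]
Clip the coordinates of $T\Pi_V\y$ to $[-J,J]$, so that the error is at most $2J$ outside $\mathcal E$. By (b), $\Rw(1)\le2\sqrt J+4$. Let $J\to\infty$. \qed

\subsection{Proof of (i)}

Let $m$ be the number of branches, and define $\Theta:\ell^1_m\to\G_0$ by $\Theta c=\sum_\bu c_\bu\theta^\bu$. Suppose first that $\theta=\Theta c$ with $\norm c_1\le1$. Then $\norm\theta_*^2\le J$ and $\sum_va_v\le J$. On $\mathcal E$, facts (a) and (c) give
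\[
\norm{(\mathrm{Id}-\Pi_V)\theta}_*^2\le1+\sum_{v\notin V}a_v^2\le3.
\]
Project $\Pi_V\y$ onto the ball $\{\norm\cdot_*^2\le J\}$. By (b), the resulting mean squared error in $\norm\cdot_*$ is at most $3+1+4J\cdot J^{-2}\le8$. By Lemma~\ref{le:dil}, some estimator has mean squared error at most $200$ on $\{\Theta c:\norm c_1\le5\}$.

We now transfer this to $\U$. Choose $\iota:\ell^1_m\to\U$ with $\frac12\norm c_1\le\norm{\iota c}_\U\le\norm c_1$, and an isometric embedding $\jmath:\ell^1_m\to\ell^\infty_{2^m}$. By the Hahn--Banach theorem there is $N:\U\to\ell^\infty_{2^m}$ with $\norm N\le2$ and $N\iota=\jmath$. Let $L$ be a linear left inverse of $\jmath$, and put $L'=\mathrm{Id}-\jmath L$. For a large number $\Lambda$, define
\[
Sf=(\Theta LNf,\ \Lambda L'Nf)\in\G_0\oplus\R^{2^m},\qquad Tf=\Theta LNf\in(\G_0,\norm\cdot_*).
\]
If $c$ is the unit vector of the branch $\bu$, then $S\iota c=(\theta^\bu,0)$ and $T\iota c=\theta^\bu$. Hence $\omega(1)\ge\sqrt J$.

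Let $\norm f_\U\le1$ and put $w=Nf$, so that $\norm w_\infty\le2$. Choose $\hat w\in[-2,2]^{2^m}$ such that $\Lambda L'\hat w$ is closest to the second component of the data. As $\Lambda\to\infty$, the event $\{\norm{L'(w-\hat w)}_\infty\le1\}$ has probability tending to one, uniformly in $f$. On this event,
\[
\norm{L(w-\hat w)}_1=\norm{(w-\hat w)-L'(w-\hat w)}_\infty\le5.
\]
The first component of the data, minus $\Theta L\hat w$, equals $\Theta L(w-\hat w)$ plus a Gaussian noise independent of $\hat w$. Apply the estimator above to it, add $\Theta L\hat w$, and project onto the closure of $T\Omega$. This closure is convex and bounded, and does not depend on $\Lambda$. For large $\Lambda$ we therefore obtain $\Rw(1)^2\le201$. Let $J\to\infty$. \qed

\end{document}
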